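\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{observation}{Observation}
\newtheorem*{michael}{Theorem (Michael 1953)}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\tra}{\twoheadrightarrow}
\newcommand{\ol}{\overline}
\newcommand{\reff}{\par\smallskip\noindent\hangindent=2em\hangafter=1 }

\title{The Khan--Uyan{\i}k Theorem on Closed Selections:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Khan and Uyan{\i}k characterize the existence of
closed local selections of a correspondence by a {\it neighborhood selection
property}. If the set on which the correspondence is non-empty is paracompact
and Hausdorff, the property also characterizes the existence of a closed
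selection on that set. This note proves both results from the definitions,
with the property in the form that their own proofs use. The global selection
is obtained by pasting pieces that need not be closed and taking one closure.
The selections are upper semi-continuous if the range is compact, Hausdorff or
not. An example shows that the other formulation of the property, which the
authors take to be equivalent, is strictly weaker and makes both
characterizations false.

\medskip
\noindent{\it Mathematics Subject Classification:} 54C65, 54C60, 54D20.

\noindent{\it Key Words:} closed selection, local selection, paracompactness,
upper semi-continuity.

\noindent{\it Running Title:} Closed Selections: A Short Proof

\tableofcontents

\bigskip
\begin{quote}\small
{\it It is an error to believe that rigor in the proof is the enemy of
simplicity.}

\hfill David Hilbert (1902)
\end{quote}

\section{Introduction}

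An equilibrium existence proof seldom needs the whole of a demand or
best-response correspondence to be well behaved. A well-behaved part of it will
do, and so one wants to know when such a part exists. Khan and Uyan{\i}k (2020),
henceforth KU, answer this question for parts with a closed graph. Their main
theorem has a local half, their Proposition 2, and a global half for
paracompact Hausdorff domains, their Proposition 3. Both are stated in terms of
the neighborhood selection property (NSP).\footnote{All numbering and all
comments refer to the arXiv version dated June 27, 2020. I have not compared it
with the later journal version.}

Their proof, the only one I know of, first makes every ingredient closed and
then assembles the ingredients. It builds closed local selections as
complements of unions of chosen neighborhoods, cuts them down to a closed
refinement supplied by a lemma of Michael, and pastes. The point of this note
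is that neither preparation is needed. The NSP says precisely that the closure
of a local selection stays inside the correspondence over the neighborhood
where that selection is defined. The local half is then immediate. For the
global half, one pastes the given pieces over an open cover and takes a single
closure at the end. The resulting set is closed by definition, and one chain of
inclusions shows that it is a selection. No theorem is imported, not even the
regularity of paracompact Hausdorff spaces.

One matter of statement has to be settled first. KU formulate the NSP twice, in
their Definition 9 and their Observation 1, and present the two as equivalent.
They are not, and under Definition 9 the theorem is false. I prove the theorem
in full under Observation 1, which is the formulation their proof uses. The
equivalence between having closed local selections and having a closed global
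selection does not depend on this choice.

Section 2 gives the background, the counterexample and the proof. Section 3
gives two applications, neither of which is needed for the proof, and Section 4
concludes with two questions.

\section{The Mathematical Argument}

I first assign credit for the ideas, then fix the statement, and then prove it.
A reader who wants only the proof needs Definitions 1 to 3 and Section 2.3.

\subsection{The Antecedents: Dieudonn\'e--Michael--Yannelis--Prabhakar}

\begin{dfn}
A family $(S_i)$ of subsets of a topological space is {\bf locally finite} if
each point has an open neighborhood that meets $S_i$ for only finitely many
$i$. A space is {\bf paracompact} if every open cover is refined by a locally
finite open cover.
\end{dfn}

\noindent The Hausdorff axiom is stated separately whenever it is needed.
Dieudonn\'e (1944) introduced paracompactness and proved that paracompact
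Hausdorff spaces are regular, indeed normal. Step 1 of the proof of
Proposition 2 below is his regularity argument; see also Munkres (2000,
Theorem 41.1). KU rest their proof on the following result, which is part of
Lemma 1 of Michael (1953).

\begin{michael}
A regular space is paracompact if and only if every open cover is refined by a
locally finite closed cover.
\end{michael}

\noindent I do not use this theorem, but I borrow from its usual proof the idea
of refining a cover by open sets whose closures lie in the given sets. Passing
from local to global properties by locally finite unions is a classical method,
treated systematically by Michael (1954). Yannelis and Prabhakar (1983) brought
paracompactness to equilibrium theory, where they pasted constant local
selections by a partition of unity. Taking the closure of the graph of a
selection is likewise a familiar device in the theory of minimal upper
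semi-continuous maps; see Hol\'a and Hol\'y (2009). What this note contributes
is the shorter route through these ideas, together with the correction.

\subsection{The Point of Departure: Khan--Uyan{\i}k (2020)}

Throughout, $E$ and $X$ are topological spaces, and a correspondence
$M:E\tra X$ is identified with its graph, a subset of $E\times X$. Write
$E_M=\{e: M(e)\neq\emptyset\}$ and $M(E)=\bigcup_e M(e)$. For
$S\subseteq E\times X$ and $A\subseteq E$, write $S|A=S\cap(A\times X)$. A bar
denotes closure in $E$ or in $E\times X$. A correspondence $\xi$ defined on
$D\subseteq E$ is {\it upper semi-continuous} (usc) if
$\{e\in D:\xi(e)\subseteq O\}$ is open in $D$ for every open $O\subseteq X$.

\begin{dfn}
A {\bf local selection} of $M$ at $a$ is a pair $(V,\psi)$, where $V$ is an open
neighborhood of $a$, $\psi\subseteq M|V$, and $\psi(e)\neq\emptyset$ for every
$e\in V\cap E_M$. It is {\bf closed} if $\psi$ is closed in $V\times X$. When
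$V=E$, $\psi$ is called a {\bf selection}. The correspondence $M$ has
{\bf closed local selections} if it has one at each $a\in E_M$.
\end{dfn}

\begin{dfn}[KU, Observation 1]
$M$ has the {\bf NSP} if at each $a\in E_M$ it has a local selection
$(V^a,\psi^a)$ such that every point of $(V^a\times X)\setminus M$ has an open
neighborhood in $V^a\times X$ that is disjoint from $\psi^a$.
\end{dfn}

\noindent By the definition of closure, this requirement on $\psi^a$ reads
\begin{equation}\label{nsp}
\ol{\psi^a}\,|\,V^a\subseteq M .
\end{equation}
The other formulation needs a name of its own.

\begin{dfn}[KU, Definition 9]
$M$ has the {\bf pointwise NSP} if each $a\in E_M$ has an open neighborhood
$V^a$ such that every point of $(V^a\times X)\setminus M$ has an open
neighborhood $U$ in $V^a\times X$ that contains no non-empty fiber
$\{e\}\times M(e)$.
\end{dfn}

\noindent The NSP implies the pointwise NSP, since a subset of $V^a\times X$
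that misses $\psi^a$ contains no non-empty fiber. The converse fails even when
$E$ and $X$ are compact metric spaces.

\begin{example}
Let $E=[0,1]$, let $X=\{0,1,2\}$ be discrete, and put\footnote{This is a
variant of the correspondence with which KU illustrate a ``jump'' at the end of
their Section 3.2. They observe that it has no closed local selection, but not
that it satisfies their Definition 9.}
\[
M(0)=\{1\},\qquad M(e)=\{0,2\}\quad\text{for } e>0 .
\]
The three open sets
\begin{equation}\label{three}
E\times\{0\},\qquad E\times\{2\},\qquad (0,1]\times\{1\}
\end{equation}
cover the complement of $M$, and none contains a fiber. So $M$ has the
pointwise NSP, with $V^a=E$. Now let $(V,\psi)$ be any local selection at $0$.
For some $x\in\{0,2\}$, the set $\psi$ contains $(1/n,x)$ for infinitely many
$n$. Hence $(0,x)\in\ol{\psi}\setminus M$. Thus $M$ fails the NSP, has no closed
local selection at $0$, and has no closed selection.
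\end{example}

The defect lies in the order of the quantifiers: sets that contain no fiber may
have a union that does. If Definition 4 is amended so that one $U$ serves all
points of $(V^a\times X)\setminus M$, then it says exactly that
$(V^a\times X)\setminus U$ is a closed local selection. By Proposition 1 below,
the amended definition is equivalent to the NSP.

\subsection{Local and Global Selections by a Single Closure}

The two propositions of this subsection are KU's Propositions 2 and 3, with the
NSP as in Definition 3 and without their assumption that $M(E)$ is Hausdorff.

\begin{prop}
Let $E,X$ be topological spaces. A correspondence $M:E\tra X$ has closed local
selections if and only if it has the NSP. If $M(E)$ is compact, every closed
local selection is usc.
\end{prop}

\begin{proof}[Proof of Proposition 1]
A closed local selection satisfies \eqref{nsp}, because
$\ol{\psi^a}|V^a=\psi^a$. Conversely, under \eqref{nsp} the set
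$\ol{\psi^a}|V^a$ is closed in $V^a\times X$ and lies between $\psi^a$ and $M$,
so it is a closed local selection.

The last claim is the usual tube argument. Let $(V,\xi)$ be a closed local
selection, $e\in V$, and $O\supseteq\xi(e)$ open. For each $x$ in the compact set
$M(E)\setminus O$, choose an open box $N_x\times O_x\subseteq V\times X$ around
$(e,x)$ that misses $\xi$. Finitely many $O_x$ cover $M(E)\setminus O$. Then
$\xi(e')\subseteq O$ for each $e'\in V$ that lies in all the corresponding $N_x$.
\end{proof}

The global result uses local finiteness only through the following standard
fact.

\begin{observation}
If $(S_i)$ is locally finite, then
$\ol{\bigcup_i S_i}\subseteq\bigcup_i\ol{S_i}$.
\end{observation}

\noindent Indeed, let $z$ lie in no $\ol{S_i}$. Take an open neighborhood of $z$
that meets only finitely many $S_i$, and remove their closures from it. What
remains is a neighborhood of $z$ that misses every $S_i$.

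\begin{prop}
Let $E,X$ be topological spaces and $M:E\tra X$ a correspondence for which $E_M$
is paracompact and Hausdorff. For $M$ regarded as a correspondence on the space
$E_M$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] it has closed local selections;
\item[\rm(ii)] it has the NSP;
\item[\rm(iii)] it has a closed selection.
\end{enumerate}
If $M(E)$ is compact, all these closed selections, local or global, are usc.
\end{prop}

\begin{proof}[Proof of Proposition 2]
We may assume $E=E_M$. A closed selection is a closed local selection at every
point, so by Proposition 1 only (ii)$\Rightarrow$(iii) remains. Let the pairs
$(V^a,\psi^a)$ satisfy \eqref{nsp}. Call a set $W\subseteq E$ {\it small} if
$\ol W\subseteq V^a$ for some $a$.

\smallskip
\noindent{\it Step 1: the small open sets cover $E$.} Fix $a$. Since $E$ is
Hausdorff, it is covered by $V^a$ together with the open sets whose closures
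omit $a$. Take a locally finite open refinement, and let $O$ be the union of its
members that are not contained in $V^a$. By Observation 1, $a\notin\ol O$. So
$W=E\setminus\ol O$ is an open neighborhood of $a$, and
$\ol W\subseteq E\setminus O\subseteq V^a$.

\smallskip
\noindent{\it Step 2: paste, then close.} Subsets of small sets are small, so
Step 1 and paracompactness give a locally finite cover $(W_i)$ of $E$ with
$\ol{W_i}\subseteq V^{a_i}$ for suitable $a_i$. The sets
$\psi^{a_i}|W_i\subseteq W_i\times X$ form a locally finite family in
$E\times X$. By Observation 1 and \eqref{nsp},
\[
\xi:=\ol{\bigcup_i\,\psi^{a_i}|W_i}
\ \subseteq\ \bigcup_i\,\ol{\psi^{a_i}|W_i}
\ \subseteq\ \bigcup_i\,\Bigl(\ol{\psi^{a_i}}\cap(\ol{W_i}\times X)\Bigr)
\ \subseteq\ M .
\]
The set $\xi$ is closed, and $\xi(e)\supseteq\psi^{a_i}(e)\neq\emptyset$ whenever
$e\in W_i$. So $\xi$ is a closed selection.
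\end{proof}

Table 1 sets the two proofs side by side. Steps 1 and 2 go directly from the NSP
to the global selection, and use neither closed local selections nor a closed
refinement. Together they are about as long as a proof, from the definitions, of
the refinement lemma alone. A reader who grants that paracompact Hausdorff
spaces are regular may skip Step 1, which leaves the one display.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.21\textwidth}|p{0.39\textwidth}|p{0.29\textwidth}}
Task & Khan--Uyan{\i}k (2020) & This note\\ \hline\hline
Local selection & Choose a neighborhood of each excluded point, remove the
union, and get non-empty values by contradiction & Read off from
\eqref{nsp}\\ \hline
Cover & Closed locally finite refinement, quoted from Michael (1953) & Open
refinement, from the definition and Step 1\\ \hline
Closed graph & Needs each piece to be closed in the whole product & Holds by
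the definition of $\xi$\\ \hline
Upper semi-continuity & Closed graph theorem, quoted, for a compact Hausdorff
range & Proved directly, for a compact range\\ \hline\hline
\end{tabular}
\caption{The Two Proofs Compared}
\end{table}

\section{Applications to Covers and to Maxima}

The first application concerns what is left in the proof. The second traces the
effect of Example 1 on KU's maximum theorems.

\subsection{On Michael's Refinement Lemma}

Both proofs paste over a locally finite cover by small sets. The next result
shows that the existence of such covers is equivalent to the selection
property. In particular, the refinement lemma that KU quote is itself a special
case of Proposition 2.\footnote{Encoding a cover as a correspondence is a
standard device of selection theory. See Choban, Mihaylova and Nedev (2009),
and Gutev (2026, Remark 2.9), who relates local finiteness of a cover to upper
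semi-continuity of the closure of its graph.}

\begin{prop}
For any topological space $E$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] every open cover of $E$ is refined by a locally finite closed
cover;
\item[\rm(ii)] every correspondence from $E$ to a topological space that has
non-empty values and the NSP has a closed selection.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition 3]
{\it Sufficiency of} (i). A locally finite closed refinement of $(V^a)$ is a
cover by small sets, and the display in Step 2 applies to it unchanged.

\smallskip
\noindent{\it Necessity of} (i). Given an open cover $(V_j)_{j\in J}$, let
$X=J\cup\{\infty\}$, where the points of $J$ are isolated and the neighborhoods
of $\infty$ are the cofinite sets containing it. Put $M(e)=\{j\in J:e\in V_j\}$.
The pairs $(V_j,V_j\times\{j\})$ are closed local selections, so $M$ has the NSP
and hence a closed selection $\xi$. The sets $K_j=\{e:j\in\xi(e)\}$ are closed,
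cover $E$, and satisfy $K_j\subseteq V_j$. For each $e$, the point $(e,\infty)$
lies outside $\xi$, so it has an open neighborhood $N\times(X\setminus J_0)$,
with $J_0\subseteq J$ finite, that misses $\xi$. Then $N$ meets $K_j$ only if
$j\in J_0$.
\end{proof}

\subsection{On the Extensions of Berge's Theorem}

Let $E$ be paracompact and Hausdorff, let $F:E\tra X$ have non-empty compact
values, and let $M^u(e)$ be the set of maximizers of a real function
$u(e,\cdot)$ on $F(e)$. KU's Proposition 4 asserts that $M^u$ has a closed
selection under a local condition on $u$. That condition holds, in particular,
if every point of $F\setminus M^u$ has an open neighborhood $U$ for which there
is $y\in X$ with
\[
u(e',y)\geq u(e',x')\quad\text{and}\quad (e',y)\in F\setminus U
\qquad\text{for all }(e',x')\in U .
\]
Their proof verifies only the pointwise NSP, and the assertion fails. In
Example 1, take $F=E\times X$ and let $u$ be the indicator function of $M$, so
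that $M^u=M$. The three sets in \eqref{three} satisfy the displayed condition
with $y=2$, $y=0$ and $y=0$ respectively. Yet $M^u$ has no closed selection. The
preferences $P(e,x)=\{y:u(e,y)>u(e,x)\}$ refute their Proposition 5 in the same
way.

\section{Remaining Questions}

Two questions are left open here. The first concerns the appeal of the
pointwise NSP, which can be tested at one excluded point at a time without
producing a selection. For singleton-valued correspondences it says that the
graph is closed, so there it agrees with the NSP. Example 1 shows that values
with two points already separate the two properties. For which useful classes of
correspondences do they agree?

The second concerns KU's approximate equilibrium theorem, in their Section 3.4,
whose proof invokes their Proposition 5. The counterexample above is not an
exchange economy, and it does not refute that theorem. One would like to know
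whether their assumptions, with budget sets as the constraints, give demand the
NSP. If they do, Proposition 2 supplies the closed selection that their argument
calls for.

\section{Bibliography}
\small

\reff Choban, M. M., E. P. Mihaylova and S. I. Nedev (2009): ``Selections,
paracompactness and compactness,'' arXiv:0903.3514.

\reff Dieudonn\'e, J. (1944): ``Une g\'en\'eralisation des espaces compacts,''
{\it Journal de Math\'ematiques Pures et Appliqu\'ees} (9) 23, 65--76.

\reff Gutev, V. (2026): ``Continuous selections, function spaces and partitions
of unity,'' arXiv:2602.21313.

\reff Hilbert, D. (1902): ``Mathematical problems,'' {\it Bulletin of the
American Mathematical Society} 8, 437--479.

\reff Hol\'a, \v{L}. and D. Hol\'y (2009): ``Minimal usco maps, densely
continuous forms and upper semi-continuous functions,'' {\it Rocky Mountain
Journal of Mathematics} 39, 545--562.

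\reff Khan, M. A. and M. Uyan{\i}k (2020): ``The Yannelis--Prabhakar theorem on
upper semi-continuous selections in paracompact spaces: extensions and
applications,'' arXiv:2006.16681.

\reff Michael, E. (1953): ``A note on paracompact spaces,'' {\it Proceedings of
the American Mathematical Society} 4, 831--838.

\reff Michael, E. (1954): ``Local properties of topological spaces,'' {\it Duke
Mathematical Journal} 21, 163--171.

\reff Munkres, J. R. (2000): {\it Topology}, second edition. Upper Saddle River:
Prentice Hall.

\reff Yannelis, N. C. and N. D. Prabhakar (1983): ``Existence of maximal
elements and equilibria in linear topological spaces,'' {\it Journal of
Mathematical Economics} 12, 233--245.

\end{document}
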